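\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\intr}{int}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\begin{document}

\begin{frontmatter}

\title{A short proof of generic convergence for prospect-theoretic Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borkar and Chandak showed that the differential equation associated with
prospect-theoretic Q-learning converges to an equilibrium from an open dense set
of initial conditions. They deduced this from the generic convergence theorem for
cooperative systems. We give a direct proof, consisting of one inequality for
positive matrices and one monotone comparison curve. It quotes no result on
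monotone dynamical systems and uses no spectral theory. The proof identifies the
open dense set, and the same inequality gives convergence from almost every
initial condition.
\end{abstract}

\begin{keyword}
Q-learning; prospect theory; cooperative o.d.e.; generic convergence; positive matrices
\end{keyword}

\end{frontmatter}

\section{Introduction}

Classical Q-learning \cite{Watkins} converges because its dynamic programming
operator is a contraction. Prospect theory \cite{KT} suggests that a human agent
sees future rewards through an S-shaped valuation map, and a steep map destroys
the contraction property. Borkar and Chandak \cite{BC} observed that the limiting
ordinary differential equation (o.d.e.) is still cooperative. Their main
convergence result \cite[Theorem 3.2.1]{BC} is that its solutions converge to an
equilibrium for an open dense set of initial conditions. In this work we prove
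that result from first principles.

The proof in \cite{BC} checks the hypotheses of the generic convergence theorem,
and the difficulty lies in that theorem. It goes back to Hirsch
\cite{Hirsch85}; the form asserting convergence to a single equilibrium on an
open dense set is due to Pol\'a\v{c}ik \cite{Polacik} and to Smith and Thieme
\cite{ST}. The standard proof \cite{Smith,HS} establishes in turn a convergence
criterion, the non-ordering of limit sets, the limit set dichotomy, a sharpening
of the dichotomy by Perron--Frobenius theory, and a trichotomy for the limit sets
of monotone sequences of initial conditions. The recent proof of Niu and Wang
\cite{NW}, which covers cone fields on manifolds, also passes through the
dichotomy and its sharpening.

Our proof needs none of these steps. Let $O$ be the open set of initial
conditions whose velocity is at some time positive in every component. Solutions
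starting in $O$ are eventually increasing, so they converge. Outside $O$, we show
that the positive part of the velocity is exponentially small compared with the
sensitivity of the solution to its initial condition. Away from the closure of
$O$, we can therefore cancel all upward motion by sliding the initial condition
down at an exponentially decaying speed. This gives a decreasing curve, and the
limit of that curve is the limit of the solution.

Several ingredients have precedents. The velocity bound is an elementary,
one-sided form of Birkhoff's contraction principle for positive matrices
\cite{Birkhoff}. The closest work is that of Forni and Sepulchre \cite{FS}, who
apply this principle to the linearized flow and classify limit sets according to
whether the velocity aligns with the dominant direction, and that of Sontag
\cite{Sontag}, who offers such alignment as intuition for generic convergence,
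though not as a proof of it. Comparison functions with an exponentially decaying
shift are familiar from the work of Fife and McLeod on travelling fronts
\cite{FM}. The convergence of eventually increasing solutions, and the trapping
of nearby solutions below an equilibrium, are standard devices \cite{Smith}. The
step that we have not found elsewhere is the sliding of the initial condition,
which turns the linear estimate directly into convergence.

Section \ref{sec:back} recalls the model. Section \ref{sec:conv} contains the
whole proof: Section \ref{sec:mono} verifies the positivity properties of the
model, and Section \ref{sec:generic} replaces the generic convergence theorem.
Section \ref{sec:add} records two by-products, and Section \ref{sec:alt} treats
the second scheme of \cite{BC}.

\medskip
\noindent\textbf{Notation:} Inequalities between vectors or matrices are
entrywise. The main symbols are collected below.
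\begin{center}
\begin{tabular}{| c | l |}
\hline
\multicolumn{2}{|c|}{Key Notation} \\
\hline
$x\ll y$ & Every entry of $y-x$ is positive \\
$|x|,\ x^+$ & Entrywise absolute value and positive part \\
$\one$ & Vector with all entries equal to $1$ \\
$\SA$ & Box of initial conditions, $[k_{min},K]^{d}$ \\
$h$ & Vector field of the o.d.e.\ (\ref{ode}) \\
$\Phi_t(x)$ & Solution at time $t$ with initial condition $x$ \\
$M_t(x)$ & Jacobian matrix of $x\mapsto\Phi_t(x)$ \\
$O$ & Initial conditions of eventually increasing solutions, see (\ref{defO}) \\
\hline
\end{tabular}
\end{center}

\section{Background}\label{sec:back}

\subsection{The learning scheme}

We work under the assumptions of \cite{BC}. A controlled Markov chain has a state
space $S$ with $s$ elements, an action space $A$ with $r\geq2$ elements, and
transition probabilities $p(j|i,v)$. It is irreducible under every stationary
choice of actions. The rewards $k(i,v)\geq0$ have extreme values
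$k_{min}<k_{max}$, and the discount factor is $\alpha\in(0,1)$. Put
\[
d:=sr,\qquad K:=\frac{k_{max}}{1-\alpha},\qquad \SA:=[k_{min},K]^{d}.
\]
The noise vector $\xi=[\xi(j,w)]$ has independent components with a common
density supported in $[-c,c]$, where $0<c\leq k_{min}$. The valuation map
$u:[0,K+c]\to[0,K]$ is continuously differentiable with $u'>0$. We shall not need
it to be S-shaped.

After moving from the state-action pair $(i,v)$ to the state $j$, the agent sees
the noisy values $Q(j,\cdot)-\xi(j,\cdot)$. It picks the maximizing action with
probability $1-\epsilon$ and each other action with probability
$\epsilon/(r-1)$, where $\epsilon\in(0,1)$. If it picks $w$, it moves $Q(i,v)$ a
small step towards $k(i,v)+\alpha u(Q(j,w)-\xi(j,w))$.

\subsection{The limiting o.d.e.}

For $x\in\R^A$, the valuation averaged over the choice of action is
\begin{equation}\label{defg}
g(x):=(1-\epsilon)\,u\big(\max_w x_w\big)
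+\frac{\epsilon}{r-1}\Big(\sum_w u(x_w)-u\big(\max_w x_w\big)\Big).
\end{equation}
The limiting o.d.e.\ of \cite{BC}, posed on $\SA$, is
\begin{equation}\label{ode}
\dot q=h(q):=F(q)-q,\qquad
F_{i,v}(q):=k(i,v)+\alpha\sum_j p(j|i,v)\,
E\big[g\big(q(j,\cdot)-\xi(j,\cdot)\big)\big].
\end{equation}
Like the theorem we are proving, this paper concerns the o.d.e.\ and not the
stochastic iteration.

For $q\in\SA$, all arguments of $u$ lie in $[0,K+c]$. Since $g$ is an average of
values of $u$ and $k_{max}+\alpha K=K$, we have $F(\SA)\subseteq\SA$. We extend
$u$ to $\R$ by its tangent lines at the two endpoints. This does not change $F$
on $\SA$, and it makes $u'$ continuous on $\R$ and bounded between two positive
constants.

\section{Convergence of the o.d.e.}\label{sec:conv}

\subsection{Monotonicity}\label{sec:mono}

The following lemma contains all that we need from the model.

\begin{lemma}\label{lem:mono}
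The o.d.e.\ (\ref{ode}) has a flow $\Phi_t(x)$ that is continuously
differentiable in $(t,x)$. For all $t>0$ and $x,y\in\R^d$:
\begin{enumerate}
\item[(a)] $M_t(x)\gg0$;
\item[(b)] if $x\leq y$ and $x\neq y$, then $\Phi_t(x)\ll\Phi_t(y)$;
\item[(c)] $h(\Phi_t(x))=M_t(x)h(x)$;
\item[(d)] $\Phi_t(\SA)\subseteq\SA$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ is Lipschitz. Near a point with a unique largest coordinate it
is continuously differentiable, and $\partial g/\partial x_w$ equals $u'(x_w)$
times either $1-\epsilon$ or $\epsilon/(r-1)$. For each $q$, ties in
$q(j,\cdot)-\xi(j,\cdot)$ have probability zero. By dominated convergence, $F$
therefore has a continuous and bounded Jacobian matrix $J$, and for some
$\beta>0$,
\[
J(q)\geq\beta P\quad\forall\ q,\qquad\text{where }P_{(i,v),(j,w)}:=p(j|i,v).
\]
In particular, the flow exists for all time and is continuously differentiable.
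The matrix $P$ is irreducible: from any successor of $(i,v)$ the chain can reach
any state $j$, and the action $w$ attached to $j$ is arbitrary.

The matrix $Y_t:=e^tM_t(x)$ solves $\dot Y_t=J(\Phi_t(x))Y_t$ with $Y_0=I$.
Bounding each term of its Picard series from below gives
$Y_t\geq\sum_{n\geq0}(\beta tP)^n/n!\gg0$. This is (a). Part (b) follows by
integrating $M_t(\cdot)(y-x)$ along the segment from $x$ to $y$. Part (c) follows
by differentiating $\Phi_{t+\tau}(x)=\Phi_t(\Phi_\tau(x))$ at $\tau=0$.

Finally, $F(\SA)\subseteq\SA$ gives $h(k_{min}\one)\geq0\geq h(K\one)$. By (a) and
(c), the solution from $k_{min}\one$ is nondecreasing and the solution from
$K\one$ is nonincreasing. By (b), every solution starting in $\SA$ stays between
these two, which proves (d).
\end{proof}

\subsection{Generic convergence}\label{sec:generic}

Define
\begin{equation}\label{defO}
O:=\{x\in\SA:\ h(\Phi_t(x))\gg0\text{ for some }t\geq0\}.
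\end{equation}
By continuity, $O$ is open in $\SA$. Outside $O$, the velocity obeys the
following one-sided bound.

\begin{lemma}\label{lem:key}
There is $\theta\in(0,1)$ such that, with $\rho(t):=K\theta^{t-1}$,
\begin{equation}\label{key}
h(\Phi_t(x))^+\leq\rho(t)\,M_t(x)\one
\qquad\forall\ x\in\SA\setminus O,\ t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
The entries of $M_1(y)$ are positive and continuous on the compact set $\SA$. So
there is $\kappa\in(0,1)$ such that, for every $y\in\SA$, the ratio of any two
entries of $M_1(y)$ is at least $\kappa$. Hence, for any two indices $l,m$,
\begin{equation}\label{ratio}
(M_1(y)\eta)_l\geq\kappa\,(M_1(y)\eta)_m\qquad\text{whenever }\eta\geq0.
\end{equation}
Put $\theta:=1-\kappa^2$. Fix $x\in\SA\setminus O$, and let $f^n:=h(\Phi_n(x))$
and $b^n:=M_n(x)\one$. By Lemma \ref{lem:mono}(c) and the chain rule, both
sequences pass from $n$ to $n+1$ through multiplication by $M_1(\Phi_n(x))$.

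Suppose that $f^n\leq\lambda b^n$ for some $\lambda>0$. Since $x\notin O$, there
is an index $m$ with $f^{n+1}_m\leq0$. Apply (\ref{ratio}) first to
$\eta=\lambda b^n-f^n$ and then to $\eta=b^n$. For every $l$,
\[
\lambda b^{n+1}_l-f^{n+1}_l
\ \geq\ \kappa\big(\lambda b^{n+1}_m-f^{n+1}_m\big)
\ \geq\ \kappa\lambda b^{n+1}_m
\ \geq\ \kappa^2\lambda b^{n+1}_l .
\]
Thus $f^{n+1}\leq\theta\lambda b^{n+1}$. As $f^0=F(x)-x\leq K\one=Kb^0$, induction
gives $f^n\leq K\theta^nb^n$. Now take $n=\lfloor t\rfloor$ and multiply by the
non-negative matrix $M_{t-n}(\Phi_n(x))$. We get
$h(\Phi_t(x))\leq K\theta^nM_t(x)\one\leq\rho(t)M_t(x)\one$. The right hand side
is non-negative, so (\ref{key}) follows.
\end{proof}

We can now prove \cite[Theorem 3.2.1]{BC}, with the open dense set made explicit.

\begin{theorem}\label{thm:main}
The set $G:=O\cup(\intr\SA\setminus\overline O)$ is open and dense in $\SA$.
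Every solution of (\ref{ode}) starting in $G$ converges to an equilibrium.
\end{theorem}

\begin{proof}
The set $G$ is open in $\SA$, and its closure contains $\overline O$ and
$\intr\SA\setminus\overline O$, hence all of $\SA$.

If $x\in O$, then $h(\Phi_t(x))\gg0$ for all large $t$, by Lemma
\ref{lem:mono}(a),(c). The solution is bounded and eventually increasing, so it
converges, and its limit is an equilibrium.

Now let $x\in\intr\SA\setminus\overline O$. Define
\[
y(t):=x+\Big(2\int_t^\infty\rho(\tau)\,d\tau\Big)\one,
\qquad z(t):=\Phi_t(y(t)).
\]
Since $y(t)\to x$, there is $t_0$ such that $y(t)\in\SA\setminus O$ for all
$t\geq t_0$. For such $t$, the chain rule and (\ref{key}), applied to the initial
condition $y(t)$, give
\begin{equation}\label{slide}
\dot z(t)=h(z(t))-2\rho(t)M_t(y(t))\one
\ \leq\ h(z(t))-2h(z(t))^+=-|h(z(t))|.
\end{equation}
So on $[t_0,\infty)$ the curve $z$ is nonincreasing and stays in $\SA$. It has a
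limit $\hat q$, and
\begin{equation}\label{above}
z(t)\geq\hat q\qquad\forall\ t\geq t_0.
\end{equation}
By (\ref{slide}), $|h(z(t))|$ is integrable on $[t_0,\infty)$. It also tends to
$|h(\hat q)|$, so $h(\hat q)=0$.

It remains to show that $\Phi_t(x)\to\hat q$. By compactness, it suffices to show
that every limit point $\bar q$ of $\Phi_t(x)$ as $t\to\infty$ equals $\hat q$.
From $x\leq y(t)$ we get $\Phi_t(x)\leq z(t)$, so $\bar q\leq\hat q$. Suppose that
$\bar q\neq\hat q$. Then $\Phi_1(\bar q)\ll\Phi_1(\hat q)=\hat q$ by Lemma
\ref{lem:mono}(b). Since $\Phi_1(\bar q)$ is also a limit point, we have
$\Phi_T(x)\ll\hat q$ for some $T$. As $y(t)\to x$, it follows that
$\Phi_T(y(t))\ll\hat q$ for some $t>\max(T,t_0)$. Applying $\Phi_{t-T}$ gives
$z(t)\ll\hat q$, which contradicts (\ref{above}).
\end{proof}

\section{Additional results}\label{sec:add}

The two statements below are known, and they are not needed for Theorem
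\ref{thm:main}. We include them because they now take only a few lines.

\subsection{Almost every initial condition}

An open dense set can have small measure, so the next result complements Theorem
\ref{thm:main}. Its reduction to ordered lines follows \cite{Hirsch85}; see
\cite{EHS} for almost everywhere convergence in general monotone systems.

\begin{corollary}\label{cor:ae}
For Lebesgue almost every $x\in\SA$, the trajectory $\Phi_t(x)$, $t\geq0$, has
finite length and converges to an equilibrium.
\end{corollary}

\begin{proof}
This is clear for $x\in O$. Consider a segment $x_\sigma:=x_0+\sigma\one$,
$0\leq\sigma\leq L$, contained in $\SA$. Since
$M_t(x_\sigma)\one=\partial_\sigma\Phi_t(x_\sigma)\geq0$, (\ref{key}) gives
\[
\int_{\{\sigma:\,x_\sigma\notin O\}}h(\Phi_t(x_\sigma))^+\,d\sigma
\ \leq\ \rho(t)\big(\Phi_t(x_L)-\Phi_t(x_0)\big)\ \leq\ K\rho(t)\one .
\]
The right hand side is integrable in $t$. By Fubini's theorem,
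$\int_0^\infty h(\Phi_t(x))^+dt$ is finite for almost every $x\notin O$ on the
segment, and hence for almost every $x\in\SA\setminus O$. For such $x$, each
component of the solution is bounded and has finite upward variation, so it has
finite total variation. The solution therefore converges, and its limit is an
equilibrium.
\end{proof}

\subsection{Extremal equilibria}

The proof of Lemma \ref{lem:mono}(d) also yields \cite[Theorem 3.2.2]{BC}.

\begin{corollary}
There are equilibria $q_*,q^*\in\SA$ such that every equilibrium $\hat q\in\SA$
satisfies $q_*\leq\hat q\leq q^*$.
\end{corollary}

\begin{proof}
The solutions from $k_{min}\one$ and $K\one$ are monotone and bounded, so they
converge to equilibria $q_*$ and $q^*$. Let $t\to\infty$ in
$\Phi_t(k_{min}\one)\leq\hat q\leq\Phi_t(K\one)$.
\end{proof}

\section{Alternative formulation}\label{sec:alt}

In \cite[Section 6]{BC} the valuation map, now $u:[0,K+\alpha c]\to[0,K]$, acts
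on the total return. The o.d.e.\ is posed on $\SA_1:=[0,K]^d$, with
\[
F_{i,v}(q):=\sum_jp(j|i,v)\,E\big[g_{i,v}\big(q(j,\cdot)-\xi(j,\cdot)\big)\big],
\]
where $g_{i,v}$ is given by (\ref{defg}) with $u(k(i,v)+\alpha\,\cdot\,)$ in place
of $u$. For $q\in\SA_1$ the arguments of $u$ lie in $[0,K+\alpha c]$, so
$F(\SA_1)\subseteq\SA_1$. The proof of Lemma \ref{lem:mono} applies with the
corner $0$ in place of $k_{min}\one$. All the results above therefore hold for
this scheme, with $\SA_1$ in place of $\SA$.

\section{Conclusions}

We have proved generic convergence for the prospect-theoretic Q-learning o.d.e.\
by means of the velocity bound (\ref{key}) and the comparison curve
(\ref{slide}). Inside $\SA$, convergence can fail only on the boundary of the set
of initial conditions of eventually increasing solutions. The argument of Section
\ref{sec:generic} is not tied to Q-learning. It applies to any continuously
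differentiable vector field with a compact, convex, forward invariant set with
nonempty interior on which $M_t\gg0$ for $t>0$; one only replaces $K$ by a
positive upper bound for the components of the field. It would be interesting to
know whether the comparison curve can be adapted to the noisy iteration itself.

\begin{thebibliography}{99}

\bibitem{Birkhoff} G.~Birkhoff, Extensions of Jentzsch's theorem,
Trans.\ Amer.\ Math.\ Soc.\ 85 (1957) 219--227.

\bibitem{BC} V.~S.~Borkar, S.~Chandak, Prospect-theoretic Q-learning,
Systems \& Control Letters 156 (2021) 105009. Theorem and section numbers refer
to arXiv:2104.05311.

\bibitem{EHS} G.~A.~Enciso, M.~W.~Hirsch, H.~L.~Smith, Prevalent behavior of
strongly order preserving semiflows, J.\ Dynam.\ Differential Equations 20 (2008)
115--132.

\bibitem{FM} P.~C.~Fife, J.~B.~McLeod, The approach of solutions of nonlinear
diffusion equations to travelling front solutions, Arch.\ Rational Mech.\ Anal.\
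65 (1977) 335--361.

\bibitem{FS} F.~Forni, R.~Sepulchre, Differentially positive systems,
IEEE Trans.\ Automat.\ Control 61 (2016) 346--359.

\bibitem{Hirsch85} M.~W.~Hirsch, Systems of differential equations that are
competitive or cooperative II: Convergence almost everywhere,
SIAM J.\ Math.\ Anal.\ 16 (1985) 423--439.

\bibitem{HS} M.~W.~Hirsch, H.~L.~Smith, Monotone dynamical systems, in: Handbook
of Differential Equations: Ordinary Differential Equations, Vol.~II, Elsevier,
2005, pp.~239--357.

\bibitem{KT} D.~Kahneman, A.~Tversky, Prospect theory: An analysis of decision
under risk, Econometrica 47 (1979) 263--291.

\bibitem{NW} L.~Niu, Y.~Wang, Generic behavior of differentially positive systems
on a globally orderable Riemannian manifold, arXiv:2405.11434 (2024).

\bibitem{Polacik} P.~Pol\'a\v{c}ik, Convergence in smooth strongly monotone flows
defined by semilinear parabolic equations, J.\ Differential Equations 79 (1989)
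89--110.

\bibitem{Smith} H.~L.~Smith, Monotone Dynamical Systems: An Introduction to the
Theory of Competitive and Cooperative Systems, Math.\ Surveys Monogr.\ 41,
Amer.\ Math.\ Soc., 1995.

\bibitem{ST} H.~L.~Smith, H.~R.~Thieme, Convergence for strongly order-preserving
semiflows, SIAM J.\ Math.\ Anal.\ 22 (1991) 1081--1101.

\bibitem{Sontag} E.~D.~Sontag, Some intuition for why cooperative systems ``look
1-dimensional'' and 2-cooperative systems ``look 2-dimensional'',
arXiv:2607.27176 (2026).

\bibitem{Watkins} C.~J.~C.~H.~Watkins, P.~Dayan, Q-learning,
Machine Learning 8 (1992) 279--292.

\end{thebibliography}

\end{document}
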